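# Exactly Uniform Partial Conjunction p-values via Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial conjunction hypothesis (PCH) states that fewer than $r$ of $m$ base hypotheses are non-null. Standard PCH p-values are conservative. The conditional PCH (cPCH) test makes them nearly uniform, at a small cost in power for strong signals. We ask whether the conservativeness can be removed entirely without losing any rejection. Specifically, we seek a p-value that is exactly uniform under every null and is no larger than the standard p-value whenever the latter is small. For Fisher's combining function, we prove that such a p-value exists if and only if $2r\le m+1$, that is, if and only if the PCH asserts that a strict majority of the base hypotheses are null. For Simes' combining function it never exists. For replication in two of three studies we give an explicit construction, which retains every rejection of Fisher's test at every level up to $3e^{-2}\approx0.406$, and we show that this constant is optimal.

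## 1 Introduction

### 1.1 Motivation

PCH tests are used to establish that a finding replicates across studies, or that every link of a causal chain is present. The standard tests discard the $r-1$ smallest base p-values and combine the rest (Benjamini and Heller, 2008). They can be very conservative. With $m=3$ and $r=2$, Fisher's PCH test at level $0.05$ rejects with probability $0.003$ under the global null, and its power against weak signals is correspondingly low.

Liang, Zhang and Janson (2022) set the goal of a PCH p-value that is uniform under every null configuration. Their cPCH test comes close by letting the critical value depend on the discarded statistics. It is not exact, however, and it must be run at an adjusted level, such as $0.0425$ in place of $0.05$. For strong signals it therefore misses some rejections of the standard test. We study whether either compromise is necessary.

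### 1.2 Problem Statement

We observe $\boldsymbol T\sim\mathcal N(\boldsymbol\theta,I_m)$, with base p-values $p_i=2(1-\Phi(|T_i|))$. For $2\le r\le m$, the PCH is $H_0^{r/m}:\|\boldsymbol\theta\|_0<r$.

**Definition 1 (Completion).** Let $p^\circ$ be a PCH p-value and let $\alpha_0\in(0,1)$. A possibly randomized statistic $P$ is a *completion of $p^\circ$ up to level $\alpha_0$* if

1. $P\sim\mathrm{Unif}(0,1)$ under every $\boldsymbol\theta$ satisfying $H_0^{r/m}$, and
2. $P\le p^\circ$ almost surely on the event $\{p^\circ\le\alpha_0\}$.

A completion of Fisher's p-value has Type I error exactly $\alpha$ under every null. For $\alpha\le\alpha_0$, its rejection region contains Fisher's and is larger by a set of positive measure, so it has strictly greater power at every alternative.

The guarantee carries over to multiple testing. Suppose the Benjamini–Hochberg procedure is applied to independent completions at a level $\alpha\le\alpha_0$. It then makes every discovery that it would make with Fisher's p-values. Its false discovery rate is exactly $\alpha$ times the proportion of true nulls (Benjamini and Yekutieli, 2001).

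### 1.3 Existing Work on Removing PCH Conservativeness

Wang and Owen (2019) give conditions under which standard PCH tests are admissible among monotone tests. They also show that, at a fixed level, a box can be added to the rejection region without losing validity. This enlargement does not aim at exactness.

For $r=m=2$, Miles and Chambaz (2021), van Garderen and van Giersbergen (2020), and Hillier, van Garderen and van Giersbergen (2024) construct exact tests that contain the Max-P test when $1/\alpha$ is an integer. Related constructions go back to Lehmann (1952) and Berger (1989). These exact rejection regions are not nested in $\alpha$, so they do not invert to a uniform p-value. Hillier et al. recover nesting by accepting a very small excess in Type I error. Other methods share information across many PCH's (Wang et al., 2022; Liu and Lin, 2026) and do not apply to a single one.

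To our knowledge, no earlier p-value is both exactly uniform and at least as significant as a standard PCH p-value over an interval of levels, for any $r\ge2$.

### 1.4 Our Contributions

We determine all pairs $(m,r)$ for which Fisher's or Simes' PCH p-value has a completion (Theorem 1). The answer is negative in the much-studied case $r=m=2$. For Fisher's p-value it is positive in every replicability problem with $r=2$ and $m\ge3$.

For $m=3$ we find the exact range of attainable levels (Theorem 2). The construction uses a conditional critical value, an idea we take from the cPCH test, but obtains it from an integral equation instead of a plug-in estimate. Finally, we show that the range of levels must shrink as $m$ grows (Proposition 1).

### 1.5 Notation

Let $q=r-1$ and $k=m-r+1$, so that $2r\le m+1$ is equivalent to $q<k$. Put $s_i=-\log p_i$, with order statistics $s_{(1)}\le\dots\le s_{(m)}$. Fisher's and Simes' PCH p-values are

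$$p^{\rm F}=G(w),\quad\text{where } w=s_{(1)}+\dots+s_{(k)},\qquad\text{and}\qquad p^{\rm S}=\min_{1\le j\le k}\frac{k\,p_{(q+j)}}{j}.$$

Here $G(L)=\int_L^\infty\gamma(v)\,dv$ and $\gamma(v)=e^{-v}v^{k-1}/(k-1)!$. We index levels by $L$, through $\alpha=G(L)$.

Probabilities without a subscript refer to $\boldsymbol\theta=\mathbf 0$, under which the $s_i$ are i.i.d. $\mathrm{Exp}(1)$. We write $Z=(Z_1,\dots,Z_k)$ for a vector of i.i.d. $\mathrm{Exp}(1)$ variables.

## 2 Completing a PCH p-value

### 2.1 Preliminaries

We begin with a standard consequence of completeness.

**Lemma 1.** *A statistic $P$ is uniform under every null if and only if, under $\boldsymbol\theta=\mathbf 0$, it is uniform and independent of $\boldsymbol T_S$ for every set $S$ of $q$ indices.*

*Proof.* The function $\mathbb P_{\boldsymbol\theta}(P\le\alpha\mid\boldsymbol T_S)$ is the same for all $\boldsymbol\theta$ supported on $S$. The location family of $\boldsymbol T_S$ is complete. Hence this function has mean $\alpha$ for all such $\boldsymbol\theta$ if and only if it equals $\alpha$ almost everywhere. ∎

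The completions we construct depend on the data only through $s$. They therefore remain exact for any independent base p-values with densities, provided at least $k$ of them are uniform.

For a symmetric function $h$ on $\mathbb R_+^m$ and for $x\in\mathbb R_+^q$, let $\mathcal Mh(x)=\mathbb E\,h(x,Z)$. It is enough to construct a nested family of tests.

**Lemma 2.** *Suppose that symmetric functions $\varphi_L:\mathbb R_+^m\to[0,1]$, $L\ge L_0$, satisfy*

$$\varphi_L=1\text{ on }\{w>L\},\qquad\mathcal M\varphi_L\equiv G(L),\qquad\varphi_L\text{ is nonincreasing in }L.\tag{1}$$

*Then $p^{\rm F}$ has a completion up to level $G(L_0)$.*

*Proof.* Draw an independent $U\sim\mathrm{Unif}(0,1)$. If $U<\varphi_{L_0}(s)$, set $V=\sup\{L:U<\varphi_L(s)\}$ and $P=G(V)$. Otherwise draw $P$ uniformly from $(G(L_0),1)$.

We have $\{V>L\}\subset\{U<\varphi_L\}\subset\{V\ge L\}$. Since $G$ is continuous, $P$ is uniform conditionally on any $q$ coordinates, and Lemma 1 applies. Finally, $V\ge w$ whenever $w>L_0$. ∎

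### 2.2 Methodological Motivation and Intuition

If $q$ of the $s_i$ exceed $L$, Fisher's test already has conditional Type I error exactly $G(L)$. No rejection can be added there. It follows that a completion must equal $p^{\rm F}$ on the set $\{L_0<w<s_{(k+1)}\}$.

On this set, $p^{\rm F}$ is a function of $k$ base p-values. A completion must be independent of any $q$ base p-values, so we need $k>q$.

When $k>q$, the task is to make up the *deficit*

$$D_L(x)=G(L)-\mathbb P\big(w(x,Z)>L\big),\qquad x\in\mathbb R_+^q.$$

We do so by adding rejections at points whose $q$ largest coordinates are $x$. Each added point also affects the conditional Type I error given its other sets of $q$ coordinates. We choose the points so that this side effect is a contraction, which can then be inverted. The main difficulty is to keep the added rejections nested in $L$.

### 2.3 Formal Results

**Theorem 1 (Existence of completions).** *Let $2\le r\le m$.*

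*(a) Fisher's PCH p-value has a completion up to some positive level if and only if $2r\le m+1$. In that case it has a nonrandomized one.*

*(b) Simes' PCH p-value has no completion up to any positive level.*

**Theorem 2 (Sharp level for three studies).** *Let $m=3$ and $r=2$. Fisher's PCH p-value has a completion up to level $\alpha_0$ if and only if $\alpha_0\le3e^{-2}$. The completion can be taken to be nonrandomized.*

The proofs are in Supplementary Materials A and B. For $m>3$, the proof of Theorem 1 gives a positive $\alpha_0$, but we do not determine the best one, and we do not show that it exceeds $0.05$. Some dependence on $m$ is unavoidable.

**Proposition 1.** *Fix $r\ge2$ and $\alpha_0\in(0,1)$. For all sufficiently large $m$, $p^{\rm F}$ has no completion up to level $\alpha_0$.*

*Proof.* Suppose that completions exist for infinitely many $m$. Let $Y=(\sum_is_i-m)/\sqrt m$ and $z=\Phi^{-1}(1-\alpha_0)$. Lemma 1 gives $\mathbb E[Y\mathbf 1\{P\le\alpha_0\}]=0$.

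Since $w=\sum_is_i-O_{\mathbb P}(\log m)$, the events $\{p^{\rm F}\le\alpha_0\}$ and $\{Y>z\}$ differ with probability tending to zero. The event $\{P\le\alpha_0\}$ contains the former and has the same limiting probability, so it too differs from $\{Y>z\}$ with vanishing probability. By Cauchy–Schwarz and the central limit theorem, $\mathbb E[Y\mathbf 1\{P\le\alpha_0\}]\to\Phi'(z)>0$. This is a contradiction. ∎

## 3 Computing the Completion for Three Studies

In this section $m=3$ and $r=2$. Thus $G(L)=(1+L)e^{-L}$ and $G(2)=3e^{-2}$.

### 3.1 Computing the Conditional Critical Value

For a function $c$, let $\pi_c(y)=\mathbb P(w>c(s_{(3)})\mid s_1=y)$. Given $L>2$, set $c_L=L$ on $[L,\infty)$. Then solve

$$e^{-c(y)}\big(2y-c(y)-1\big)+2\int_y^\infty e^{-x}\max\big(e^{y-c(x)},e^{-x}\big)\,dx=G(L)\tag{2}$$

for $c=c_L$, moving downward from $y=L$ until the solution reaches $2$ at a point $x_L$. As we show below, (2) says that $\pi_c(y)=G(L)$. Set $c_L=2$ on $[0,x_L]$. For $L=2$, set $c_2\equiv2$ and $x_2=2$.

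Define $R_L=G(L)-\pi_{c_L}$, and define $Q_L(y)=e^{-y}\pi_{c_L}(y)$ for $y\in[0,1]$.

**Lemma 3.** *The function $c_L$ is well defined and continuous, and $1<x_L\le2$. For $2\le L<L'$:*

*(a) $2\le c_L\le L$ and $c_L\le c_{L'}$.*

*(b) $R_L$ vanishes on $[x_L,\infty)$. Both $R_L$ and $R_L-R_{L'}$ are nonnegative and nonincreasing.*

*(c) Both $Q_L$ and $Q_L-Q_{L'}$ are nonnegative and nondecreasing.*

The tests $\{w>c_L(s_{(3)})\}$ have the same form as the cPCH test. By Lemma 3, they are nested, they contain Fisher's tests, and they are valid without any level adjustment. Their conditional Type I error given $p_i$ is exactly $G(L)$ whenever $p_i\le e^{-2}$.

### 3.2 Computing the Remaining Rejections

Let $\beta=1-e^{-1}$. For $a,y\in[0,1]$, define

$$h_a(y)=e-e^y\mathbf 1\{a\le y\},\qquad\kappa_L=R_L(1)-\frac2\beta\int_1^2R_L(x)e^{-x}\,dx.$$

Let $a_0=\log\frac{2e}{e+1}$, which is the median of $\mathrm{Exp}(1)$ conditioned to lie in $[0,1]$. Let $\chi(y)=1$ for $y\le a_0$ and $\chi(y)=-1$ otherwise. Regard $Q_L$ as the distribution function of a measure on $[0,1]$ with mass $Q_L(0)$ at zero. The full test is

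$$\varphi_L(s)=\begin{cases}\mathbf 1\{w>c_L(s_{(3)})\},&s_{(2)}>1\text{ or }w>2,\\[4pt] R_L(s_{(3)})/\beta^2,&s_{(2)}\le1<s_{(3)},\\[4pt]\displaystyle\int_{[0,1]}\frac{\prod_ih_a(s_i)}{(e-2+a)^2}\,dQ_L(a)+\frac{\kappa_L}{\beta^2}\Big(1-\frac1{16}\prod_i\chi(s_i)\Big),&s_{(3)}\le1.\end{cases}\tag{3}$$

The three cases are disjoint, because $s_{(2)}\le1$ implies $w\le2$.

The last two cases can reject when two base p-values exceed $1/e$, so the objections of Perlman and Wu (1999) apply to them. An analyst who shares those objections can omit these cases and use the valid test of Section 3.1.

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Nonexistence

Let $P$ be a completion of $p^{\rm F}$ up to level $G(L_0)$. Fix $L>L_0$ and a set $S$ of size $q$. On the event $\{\min_{i\in S}s_i>L\}$, we have $w\ge L$ if and only if $\sum_{i\notin S}s_i\ge L$.

On that event, therefore, both $\{p^{\rm F}\le G(L)\}$ and $\{P\le G(L)\}$ have conditional probability $G(L)$ given $\boldsymbol T_S$. The first is contained in the second, so they coincide almost surely. Applying this to all $S$ and all rational $L$ between $w$ and $s_{(k+1)}$ gives

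$$P=p^{\rm F}\quad\text{almost surely on }\{L_0<w<s_{(k+1)}\}.\tag{4}$$

By (4), $P=G(s_1+\dots+s_k)$ with positive probability. If $k\le q$, Lemma 1 says that $P$ is uniform and independent of $(s_1,\dots,s_k)$, so this event has probability zero. Hence $k>q$ is necessary.

Now let $P$ be a completion of $p^{\rm S}$ up to level $\alpha_0$, and let $t<\alpha_0$. On $\{\max_{i\in S}p_i<t/k\}$, we have $p^{\rm S}\le t$ exactly when Simes' global test rejects for the $k$ p-values outside $S$. This has probability $t$ (Simes, 1986). The same argument as before gives $P=p^{\rm S}$ on $\{kp_{(q)}<p^{\rm S}<\alpha_0\}$.

In particular, $P=kp_1$ on the event that $p_2,\dots,p_{q+1}<p_1<\alpha_0/k$ and all remaining p-values exceed $\alpha_0$. This event has positive probability, which contradicts the independence of $P$ and $p_1$. Part (b) follows.

### A.2 Existence

Assume $q<k$, so that $k\ge2$. For $x\in\mathbb R_+^q$, write $u=u(x)=\min_ix_i$. For $L<L'$, write $\Delta=G(L)-G(L')$. Constants $C$ depend only on $(m,r)$. We use the following lemma, which is proved in Supplementary Materials C.

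**Lemma 4.** *Let $q<k$, $1\le L<L'$, and $w=w(x,Z)$.*

*(a) $\mathbb P(L<w\le L',\ \max_iZ_i>u)\le C\Delta/L$.*

*(b) If $u\ge L/2$, then $D_L(x)=\frac k{(k-1)!}e^{-L}(L-u)_+^{k-1}$.*

*(c) If $u\le L$, then $\{(1-u/L)^{k-1}-C/L\}\Delta\le D_L(x)-D_{L'}(x)\le\Delta$.*

Take $b\ge9k$ large, and let $L_0=b^2$. The symbol $\epsilon$ denotes quantities that depend only on $(m,r,b)$ and tend to zero as $b\to\infty$. Norms are supremum norms on bounded symmetric Borel functions.

**Step 1: Lifting functions of $q$ variables.** Let $\tau$ have distribution function $(t/k)^{k-1}$ on $[0,k]$. Independently, let $Y$ be uniform on

$$\Big\{y\in\mathbb R^k:\ \sum_iy_i=1,\ \ \tfrac1{2k}\le y_i\le\tfrac35\Big\}.$$

For $u>b$, let $g_u$ be the density of $(u+\tau)Y$ with respect to the law of $Z$. The Lebesgue density of $(u+\tau)Y$ is at most $Cu^{1-k}$. Hence $g_u\le Ce^u/b$, and

$$g_u(z)\ne0\quad\Longrightarrow\quad u\le\sum_iz_i\le u+k\ \text{ and }\ \frac u{2k}\le z_i\le\frac{2u}3\text{ for all }i.\tag{5}$$

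For a symmetric $f$ on $\mathbb R_+^q$, let $f_j(x_1,\dots,x_j)=\mathbb Ef(x_1,\dots,x_j,Z_1,\dots,Z_{q-j})$. Following the decomposition of Hoeffding (1948), define

$$Hf(s)=\sum_{A\subset\{1,\dots,m\},\,|A|\le q}\ \sum_{B\subset A}(-1)^{|A\setminus B|}f_{|B|}(s_B).$$

Integrating out any coordinate in $A$ annihilates the inner sum. Möbius inversion then gives $\mathcal MHf=f$. Also $H1=1$ and $\|H\|\le C$.

Let $s^+$ and $s^-$ be the $q$ largest and the $k$ smallest entries of $s$, and let $u^+=s_{(k+1)}$. Writing $f^\flat=f\mathbf 1\{u\le b\}$, define

$$\Lambda f(s)=\begin{cases}f(s^+)\,g_{u^+}(s^-),&u^+>b,\\ Hf^\flat(s),&u^+\le b.\end{cases}$$

If $u^+\le b$, then fewer than $q$ coordinates exceed $b$. Every term of $H\mathbf 1\{u>b\}$ is then at most $e^{-b}$ in absolute value. Therefore

$$|\Lambda1-1|\le\epsilon\quad\text{on }\{u^+\le b\}.\tag{6}$$

**Step 2: The side effect is a contraction.** Take $s=(x,Z)$, and let $A_x=\{u^+>b,\ \max_iZ_i>u(x)\}$. For $L_0\le L\le\infty$, define

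$$K_Lf(x)=\mathbb E\big[\mathbf 1\{w\le L\}\Lambda f(s)-\mathbf 1\{u(x)\le b\}Hf^\flat(s);\ A_x\big],\qquad K=K_\infty.$$

If $u(x)>b$, then $A_x^c=\{\max_iZ_i\le u(x)\}$, and on this event $\Lambda f(s)=f(x)g_u(Z)$. If $u(x)\le b$, then $A_x^c=\{u^+\le b\}$, and on this event $w\le kb\le L$. Using (5) in the first case and $\mathcal MHf^\flat=f^\flat$ in the second, we obtain

$$\mathcal M(\mathbf 1\{w\le L\}\Lambda f)(x)=K_Lf(x)+\begin{cases}f(x)\,\mathbb P(u+\tau\le L),&u>b,\\ f(x),&u\le b.\end{cases}\tag{7}$$

In particular, $\mathcal M\Lambda=I+K$.

Suppose that $A_x$ occurs and $g_{u^+}(s^-)\ne0$. Then some $Z_i$ belongs to $s^+$, so some entry of $x$ belongs to $s^-$. Since $q<k$, some $Z_j$ also belongs to $s^-$. By (5),

$$u(x)\le\tfrac23u^+\le\tfrac23w,\qquad\sum_iZ_i\ge\Big(1+\frac1{2k}\Big)u^+.\tag{8}$$

Consequently,

$$\mathbb E[g_{u^+}(s^-);A_x]\le C\,\mathbb E\Big[\exp\Big(\frac{2k}{2k+1}\sum_iZ_i\Big);\ \sum_iZ_i>b\Big]\le\epsilon.$$

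When $u(x)\le b$, we also have $\mathbb P(A_x)\le\mathbb P(\max_iZ_i>b)\le ke^{-b}$. Hence $\|K_L\|\le\epsilon$, and $I+K$ is invertible by its Neumann series once $b$ is large.

Since $u^+\ge u(x)$, the operator $K$ preserves the property of vanishing on $\{u>t\}$ for any $t\ge b$. So does $(I+K)^{-1}$.

**Step 3: An approximate solution.** For $L\ge L_0$, set $\tilde D_L=D_L$ on $\{u\le L-k\}$, and set $\tilde D_L=k^ke^{-L}/(k-1)!$ elsewhere. By Lemma 4(b),

$$\tilde D_L(x)=\frac k{(k-1)!}\,e^{-L}\max(L-u,k)^{k-1}\qquad\text{for }u\ge L/2.\tag{9}$$

Moreover, $\tilde D_L(x)\,\mathbb P(u+\tau\le L)=D_L(x)$ for $u>b$. Equation (7) therefore becomes

$$\mathcal M(\mathbf 1\{w\le L\}\Lambda\tilde D_L)=D_L+B_L,\qquad B_L=K_L\tilde D_L.\tag{10}$$

By (8), $B_L$ vanishes on $\{u>2L/3\}$.

For $u\le L$ we have $e^u\tilde D_L\le C$. This follows from (9) if $u\ge L/2$, and from $0\le D_L\le G(L)$ otherwise. Together with (5) and $g_u\le Ce^u/b$, it gives

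$$0\le\mathbf 1\{w\le L\}\Lambda\tilde D_L\le C/b\quad\text{on }\{u^+>b\}.\tag{11}$$

Now let $L<L'\le L+1$. For $u\le3L/4$, apply Lemma 4(c). For $u>3L/4$, use (9), whose derivative in $L$ lies in $[-k\gamma(L),0]$. For large $b$ we obtain

$$\tilde D_L-\tilde D_{L'}\in\begin{cases}[0,\,k\Delta]&\text{everywhere},\\ [4^{-k}\Delta,\,\Delta]&\text{if }u\le3L/4,\\ [(1-\epsilon)\Delta,\,\Delta]&\text{if }u\le b.\end{cases}\tag{12}$$

Furthermore,

$$B_L-B_{L'}=K_L(\tilde D_L-\tilde D_{L'})-\mathbb E\big[\mathbf 1\{L<w\le L'\}\Lambda\tilde D_{L'};\ A_x\big].$$

By (11), (12) and Lemma 4(a), it follows that $\|B_L-B_{L'}\|\le\epsilon\Delta$.

**Step 4: The exact solution.** Put $N_L=(I+K)^{-1}B_L$ and $F_L=\tilde D_L-N_L$. Define

$$\varphi_L=\mathbf 1\{w>L\}+\mathbf 1\{w\le L\}\Lambda F_L.$$

The function $N_L$ vanishes on $\{u>2L/3\}$. Hence $\Lambda N_L$ is supported where $w\le\max(kb,\,2L/3+k)\le L$. By (10),

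$$\mathcal M\varphi_L=G(L)-D_L+(D_L+B_L)-(I+K)N_L=G(L).$$

It remains to check that $\varphi_L$ is nonincreasing in $L$ and takes values in $[0,1]$. The difference $N_L-N_{L'}$ has norm at most $\epsilon\Delta$, and it vanishes for $u>3L/4$ because $2L'/3\le3L/4$. For large $b$, (12) gives

$$|N_L-N_{L'}|\le\tilde D_L-\tilde D_{L'}\quad\text{everywhere.}$$

Both $\tilde D_L$ and $N_L$ tend to zero uniformly as $L\to\infty$. Summing increments shows that $F_L$ is nonincreasing in $L$ and that $0\le F_L\le2\tilde D_L$. We now consider two regions.

- On $\{u^+>b\}$, the operator $\Lambda$ preserves order. So $\Lambda F_L$ is nonincreasing in $L$, and by (11) it lies in $[0,2C/b]$ when $w\le L$.
- On $\{u^+\le b\}$, (6), (12) and $\|H\|\le C$ give $|\Lambda(F_L-F_{L'})-\Delta|\le\epsilon\Delta$. So $\Lambda F_L$ is nonincreasing in $L$ and lies in $[0,2G(L)]$.

Thus (1) holds for large $b$, and Lemma 2 gives a completion.

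For each $s$, $\Lambda F_L(s)$ is a Lipschitz function of $G(L)$ that tends to zero as $L\to\infty$. The conditional law of $P$ given $s$ is therefore absolutely continuous, apart from a possible atom at $p^{\rm F}$. The following lemma, proved in Supplementary Materials C and applied with $A=\mathbb R_+^m$, finishes the proof.

**Lemma 5.** *Let $k\ge2$, and let $P$ be a completion of $p^{\rm F}$ that depends only on $s$ and on independent randomization. Suppose that $P$ is a function of $s$ outside a set $A$. Suppose also that, for $s\in A$, its conditional law is absolutely continuous apart from an atom at $p^{\rm F}$. Then there is a nonrandomized completion up to the same level.* ∎

## B Proof of Theorem 2

**Necessity.** Let $P$ be a completion up to level $G(L_0)$. Take $L_0<L<L'$, and condition on $s_1=y<L$. Consider the event $\{L<y+s_2\le L'<s_3\}$ together with its mirror image in $s_2$ and $s_3$. By (4), $G(L')\le P<G(L)$ on both. By Lemma 1, for almost every $y<L$,

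$$2e^{y-L'}\big(e^{-L}-e^{-L'}\big)\le G(L)-G(L').$$

Let $y\uparrow L$, divide by $L'-L$, and let $L'\downarrow L$. This gives $2e^{-L}\le Le^{-L}$ for every $L>L_0$. Hence $L_0\ge2$.

**Sufficiency.** We verify (1) for the family (3), with $L_0=2$. By Lemma 3(a), $\varphi_L=1$ on $\{w>L\}$.

*Exactness.* The first case of (3) contributes $G(L)-R_L(y)$ to $\mathcal M\varphi_L(y)$. For $y>1$, the second case contributes $R_L(y)$ and the third contributes nothing.

For $y\le1$, the second case contributes $\frac2\beta\int_1^2R_L(x)e^{-x}dx=R_L(1)-\kappa_L$. Since $\int_0^1h_a(y)e^{-y}dy=e-2+a$ and $\int_0^1\chi(y)e^{-y}dy=0$, the third case contributes

$$\int h_a(y)\,dQ_L(a)+\kappa_L=eQ_L(1)-e^yQ_L(y)+\kappa_L=R_L(y)-R_L(1)+\kappa_L.$$

For every $y$, the total is $G(L)$.

*Nesting.* We have $\frac2\beta\int_1^2e^{-x}dx=2/e<1$. By Lemma 3(b), $\kappa_L$ is therefore nonnegative and nonincreasing in $L$. Since $h_a\ge0$, Lemma 3 shows that all three cases of (3) are nonnegative and nonincreasing in $L$.

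*Upper bound.* It remains to show that $\varphi_2\le1$. By Lemma 4(b), $R_2(x)=2e^{-2}(2-x)$ on $[1,2]$. The second case is thus at most $2e^{-2}/\beta^2<0.68$. Also,

$$\frac{\kappa_2}{\beta^2}=\frac{2e^{-2}-4e^{-4}/\beta}{\beta^2}<0.388.$$

For $y\le1$, we have $\pi_{c_2}(y)=\mathbb P(Z_1,Z_2>2-y)=e^{2y-4}$. So $dQ_2$ consists of an atom of mass $e^{-4}$ at zero and the density $e^{a-4}$.

The atom contributes at most $e^{-4}(e-1)^3/(e-2)^2<0.181$ to (3). If some $s_i>a_0$, it contributes less than $0.132$, because $h_0(a_0)/h_0(0)=e/(e+1)$.

Since $h_a\le e$, the density contributes at most

$$e^{-1}\int_0^1\frac{e^a}{(e-2+a)^2}\,da<0.451.$$

To check this bound, note that the integrand is convex, so the trapezoidal rule overestimates the integral. Its values at $0,\frac14,\frac12,\frac34,1$ are below $1.939$, $1.370$, $1.111$, $0.983$ and $0.921$. The integral is therefore below $1.224$.

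If all $s_i\le a_0$, the third case of (3) is at most $0.181+0.451+\frac{15}{16}(0.388)<1$. Otherwise it is at most $0.132+0.451+\frac{17}{16}(0.388)<1$. This proves (1).

Finally, the p-value of Lemma 2 is a function of $s$ on $\{w>2\}$. On $\{w\le2\}$, $\varphi_L(s)$ is Lipschitz in $G(L)$ and tends to zero, because $R_L$, $Q_L(1)$ and $\kappa_L$ are bounded by $G(L)$ and have increments at most $\Delta$. Lemma 5 applies with $A=\{w\le2\}$. ∎

## C Lemmas for Proving Theorems 1 and 2

### C.1 Proof of Lemma 3

Suppose that $c(x)\ge y$ for all $x\ge y$. Splitting according to which coordinate is largest, and writing $v$ for the value of $w$, gives

$$\pi_c(y)=\int_{c(y)}^\infty e^{-v}(2y-v)_+\,dv+2\int_y^\infty\!\!\int_{c(x)}^\infty e^{y-x-v}\,\mathbf 1\{v<x+y\}\,dv\,dx.\tag{13}$$

When $c(y)\le2y$, integration shows that (13) equals the left side of (2). Let $I(y)$ denote the second term of (2).

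**A comparison principle.** Let $y_0<L$, and let $c\le\tilde c$ be continuous functions on $[y_0,\infty)$ with $c(x)\ge\min(x,L)$. Suppose that $\min(c(y_0),2y_0)=\min(\tilde c(y_0),2y_0)$. Then $\psi=\pi_c-\pi_{\tilde c}$ satisfies

$$\psi(y_0+h)\ge e^h\psi(y_0)-o(h)\qquad\text{as }h\downarrow0.\tag{14}$$

Indeed, the first terms in (13) have a nonnegative difference, which vanishes at $y_0$. In the difference of the second terms, passing from $y_0$ to $y_0+h$ multiplies the integrand by at least $e^h$. The lost range $y_0<x<y_0+h$ contributes $o(h)$, because there $v$ lies between $c(x)$ and $\min(\tilde c(x),2x)$, and this interval has length $o(1)$.

**Existence.** Let $L>2$. Equation (2) holds at $y=L$. Its first term has derivative $-e^{-c}(2y-c)$ in $c$, which is nonzero while $c<2y$. By the implicit function theorem, (2) is locally a Volterra equation with Lipschitz nonlinearity. Picard iteration gives a unique continuous solution, which can be continued downward from any point at which $c(y)<2y$.

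For $y$ near $L$, the maximum in (2) is attained by its first argument. Multiplying (2) by $e^{-y}$ and differentiating gives

$$(1+c')(2y-c)=1+G(L)e^c.$$

Hence $c'(L-)=2/L\in(0,1)$. There is therefore a maximal nonempty interval $(y_0,L)$ on which

$$\max(y,2)<c(y)<\min(L,2y).$$

Clearly $y_0\ge1$. As $y\downarrow y_0$, $I(y)$ converges. So does $c(y)$, because the first term of (2) is strictly monotone in $c\le2y$. One of the two inequalities becomes an equality at $y_0$.

Suppose that $c(y_0)=\min(L,2y_0)$. Apply (14) with $\tilde c\equiv L$. Then $\psi=D_L$ on $[y_0,L]$. But $D_L$ is nonincreasing, since $w$ is monotone, and it is positive on $[0,L)$ by Lemma 4(b). This contradicts (14).

Suppose next that $c(y_0)=y_0\ge2$. For $y=y_0+h$, the first term of (2) is at most $e^{-y}(y-1)$, since $y\le c(y)\le2y$. Also,

$$I(y)\le e^h\{I(y_0)-2e^{-y_0}h+o(h)\},\qquad I(y_0)=G(L)-e^{-y_0}(y_0-1).$$

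Substituting these bounds into (2) gives

$$0\le h\,\{G(L)-(2y_0-1)e^{-y_0}\}+o(h).$$

This is impossible, because $(2y_0-1)e^{-y_0}\ge G(y_0)>G(L)$.

Hence $c(y_0)=2$ with $1<y_0<2$, and $x_L=y_0$. We have also shown that $2\le c_L\le L$, and that $c_L(x)>x$ for $x<L$.

**Part (a).** The case $L=2$ is immediate, so let $2<L<L'$. On $[L,\infty)$ we have $c_{L'}>L=c_L$. Suppose that the two functions meet in $(x_L,L)$, and let $y_0$ be the largest meeting point. The common value exceeds $2$, so $y_0>x_{L'}$ as well. Then $\pi_{c_L}-\pi_{c_{L'}}$ equals the positive constant $\Delta$ to the right of $y_0$, contradicting (14). Hence $c_L\le c_{L'}$ everywhere, and $x_{L'}\le x_L$.

**Parts (b) and (c).** The function $R_L$ vanishes on $[x_L,L]$ by (2), and on $[L,\infty)$ by Lemma 4(b). For $s=(y,Z_1,Z_2)$ with $y\le x_L$, we have $c_L(s_{(3)})=c_L(\max(Z_1,Z_2))$, while $w$ is nondecreasing in $y$. So $R_L$ is nonincreasing, and hence nonnegative.

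On $[x_{L'},\infty)$, we have $R_L-R_{L'}=R_L$. On $[0,x_{L'}]$, equation (13) gives

$$R_L(y)-R_{L'}(y)=\Delta-2e^y\int_{x_{L'}}^\infty\int_{c_L(x)}^{c_{L'}(x)}e^{-x-v}\,\mathbf 1\{v<x+y\}\,dv\,dx.$$

The double integral is nonnegative and nondecreasing in $y$. This proves (b), together with the claim about $Q_L-Q_{L'}$.

For $y\le1$, the first term of (13) vanishes, and only $x>1$ contributes to the second. Thus $Q_L$ is also nonnegative and nondecreasing. ∎

### C.2 Proof of Lemma 4

(a) If $\max_iZ_i>u$, then the $k$ smallest entries of $(x,Z)$ consist of the $j$ smallest entries of $x$ and $k-j$ entries of $Z$, for some $1\le j\le q<k$. Let $\sigma_j$ be the sum of those $j$ entries of $x$.

Each of the $j$ omitted entries of $Z$ exceeds $\sigma_j/j$, an event of probability $e^{-\sigma_j}$. Independently, the sum of the other $k-j$ entries has a gamma density. On the event $\{\max_iZ_i>u\}$, the density of $w$ at $v\ge1$ is therefore at most

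$$\sum_{j=1}^q\binom kj e^{-\sigma_j}\,e^{-(v-\sigma_j)}\,v^{k-j-1}\le C\gamma(v)/v.$$

Integrating over $(L,L']$ proves (a).

(b) Since $w\le\sum_iZ_i$, we have $D_L(x)=\mathbb P(w\le L<\sum_iZ_i)$. When $u\ge L/2$, any sum of $k$ entries that includes two entries of $x$ exceeds $L$ almost surely. So the event is the union over $i$ of

$$\{W_i\le L-u,\ Z_i>L-W_i\},\qquad W_i=\sum_{l\ne i}Z_l.$$

These events are disjoint, because $Z_i$ is the largest entry of $Z$ on the $i$th one. Each has probability $e^{-L}(L-u)_+^{k-1}/(k-1)!$.

(c) We have $D_L-D_{L'}=\Delta-\mathbb P(L<w\le L')$, which gives the upper bound. On $\{\max_iZ_i\le u\}$, we have $w=\sum_iZ_i$. Given $\sum_iZ_i=v\ge L$, the probability that $Z_1>u$ is $(1-u/v)^{k-1}\ge(1-u/L)^{k-1}$. Hence

$$\mathbb P(L<w\le L',\ \max_iZ_i\le u)\le\{1-(1-u/L)^{k-1}\}\Delta.$$

Adding the bound in (a) completes the proof. ∎

### C.3 Proof of Lemma 5

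The argument is in the spirit of Gutmann et al. (1991), who replace a bounded density by an indicator with the same marginals. It is an existence proof, and we do not propose it for computation.

We work separately on each part of $A$ on which the indices of the $k$ smallest coordinates are fixed, say as $1,\dots,k$. Use the linear coordinates $(w,s_2,\dots,s_m)$, where $w=s_1+\dots+s_k$. On this part, $(s,P)$ has a density $\rho(s,v)$ with respect to the measure $ds\,\{dv+\delta_{G(w)}(dv)\}$. Extend $\rho$ by zero elsewhere.

Consider the $m-1$ maps that flip the $n$th binary digit after the point of one of $s_2,\dots,s_m$, holding $w$ fixed. They preserve the reference measure. Let $\xi_n(s)\in\{\pm1\}$ be the parity of these $m-1$ digits, so that every flip reverses $\xi_n$.

For each set $S$ of size $q$, some flip leaves $s_S$ unchanged. If $1\notin S$, flip any other coordinate outside $S$. One exists because $k\ge2$. If $1\in S$, flip a coordinate $i>k$ outside $S$. One exists because there are $q$ such indices and $S$ contains at most $q-1$ of them.

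Let $\rho_n$ be the minimum of $\rho$ over all $2^{m-1}$ combinations of flips. Each flip moves points by $O(2^{-n})$, so $\rho_n\to\rho$ in $L^1$, by approximation with continuous functions. Let $\bar v_n(s)$ be the mean of $v$ under the normalized weight $\rho_n(s,\cdot)$, or zero if that weight vanishes. Set

$$\rho'=\rho+\xi_n\,\rho_n\,(v-\bar v_n).$$

Then $\rho'\ge0$, and $\rho'$ vanishes wherever $\rho$ does. It has the same $s$-marginal as $\rho$. It also has the same $(s_S,v)$-marginals, because the added term is odd under every flip. So $\rho'$ again defines a completion.

The conditional mean $\mu(s)=\mathbb E[P\mid s]$ changes by $\xi_n\sigma_n^2$, where

$$\sigma_n^2(s)=\frac{\int(v-\bar v_n)^2\rho_n}{\int\rho}\ \longrightarrow\ \mathrm{Var}(P\mid s)\quad\text{in }L^2,$$

the integrals being taken over $v$. Also, $\xi_n\to0$ weakly in $L^2$.

We now iterate, taking $n$ large at each stage. This gives completions $P_j$ whose conditional means $\mu_j$ have increments $d_j=\mu_{j+1}-\mu_j$ satisfying

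$$|\langle d_j,\mu_i\rangle|\le2^{-j}\ \text{ for }i\le j,\qquad\|d_j\|_2\ge\tfrac12\|\mathrm{Var}(P_j\mid s)\|_2.$$

The $\mu_j$ are bounded, and $\|\mu_{j+1}\|_2^2-\|\mu_j\|_2^2=\|d_j\|_2^2+O(2^{-j})$. Hence $\|\mu_j\|_2$ converges and $\|d_j\|_2\to0$. For $l>j$,

$$\|\mu_l-\mu_j\|_2^2=\|\mu_l\|_2^2-\|\mu_j\|_2^2+O(2^{-j}).$$

So $\mu_j$ converges in $L^2$ to some $\mu_\infty$. The conditional variances tend to zero, and therefore $\mathbb E(P_j-\mu_\infty(s))^2\to0$ on this part of $A$.

The joint laws with each $s_S$ pass to the limit, and so does the bound by $p^{\rm F}$. The signs of the $T_i$ are independent of $s$ under $\boldsymbol\theta=\mathbf 0$. By Lemma 1, replacing $P$ with $\mu_\infty(s)$ on each part of $A$ gives a nonrandomized completion. ∎
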